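# Stability of Weighted Fréchet Aggregation in Wasserstein Spaces with Applications to Median-of-Means and Distributed Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Fréchet aggregation merges block-wise regression estimates separately at each covariate value. We ask whether such a rule can be both robust and Lipschitz in the block estimates. For responses in the $p$-Wasserstein space over $\mathbb R^m$, with $1<p<\infty$ and $m\ge3$, no rule can. Suppose that the block estimates lie in a ball of radius $r$, that each is moved by at most $\delta\le r$, and that blocks of total weight $\alpha$ may be corrupted. The smallest worst-case change of a robust aggregate is then, up to absolute constants,
$$\delta+(\alpha\delta r^{p-1})^{1/p}.$$
A softly trimmed mixture attains this order. The lower bound follows from an inequality between contamination bias and stability that holds for every rule. We derive two further results: (i) every robust rule turns some Lipschitz block curves into a curve of infinite length; and (ii) a weighted aggregate that is uniformly continuous in the block estimates is at best $1/p$-Hölder in the weights, even when no robustness is required.

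## 1. Introduction

Probability distributions are among the most common responses in object oriented data analysis, and Fréchet regression (Petersen and Müller, 2019) relates them to covariates through the Wasserstein metric. Large or contaminated samples are often split into blocks that are fitted separately. The fits are then combined by a barycenter (Agueh and Carlier, 2011) or by a median (Minsker, 2015).

Hong, Xu and Wood (2026) develop this approach for regression. At each covariate value they take the weighted Fréchet mean or median of the block estimates, which gives distributed and median-of-means (MoM) Fréchet regression. Under identifiability conditions they obtain convergence uniformly in the covariate and the weights. They single out multivariate Wasserstein spaces as a new setting for their MoM bound. They also stress how difficult it is to verify equicontinuity of a Fréchet estimator, and they design their theory to avoid that step.

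This raises the question of how much continuity an aggregate can retain. On the real line the median of Lipschitz curves is Lipschitz, so robustness costs no regularity. The geometric median is already unstable in the plane, but there it can be replaced by a Lipschitz alternative (Durocher and Kirkpatrick, 2009). Is there a robust Lipschitz rule for distributions? If not, what is the best modulus of continuity?

We answer both questions for distributions on $\mathbb R^m$ with $m\ge3$. The case $m=2$, $p>1$ is not settled here: only our upper bounds apply to it. The contributions are as follows.

- An inequality between the contamination bias and the modulus of continuity of an arbitrary rule (Theorem 1). Up to a constant factor, no Lipschitz rule has smaller bias than the plain mixture of the block estimates.
- A robust rule with a matching modulus (Theorem 2). This determines the optimal modulus up to constants that do not depend on $p$, $m$, the contamination level or the number of blocks (Corollary 1).
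- For each robust rule, Lipschitz block curves of compactly supported distributions whose aggregate has infinite length (Corollary 2).
- A sharp trade-off between regularity in the weights and regularity in the block estimates (Theorem 3 and Proposition 2).

Section 2 states the lower bound and compares it with earlier work. Section 3 treats robust aggregation, Section 4 treats dependence on the weights, and Section 5 concludes. Proofs are collected in the supplementary material.

## 2. Bias and stability of aggregation rules

Let $(\Omega,d)$ be a metric space and let $\mathcal K$ be the probability simplex in $\mathbb R^B$. Fix block weights $\kappa\in\mathcal K$ and a contamination level $0<\alpha<1/2$. A *quorum* is a set of blocks of total weight at least $1-\alpha$. Any two quorums intersect.

An *aggregation rule* is any map $A:\Omega^B\to\Omega$. For configurations $y,y'\in\Omega^B$ put $d_\infty(y,y')=\max_b d(y_b,y_b')$. Let $\mathcal Y_r$ be the set of configurations whose entries lie in some closed ball of radius $r$.

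**Definition 1 (Bias and modulus).** The *contamination bias* and the *modulus* of $A$ are
$$\beta_A(r)=\sup\{d(A(y),z):\ y\in\mathcal Y_r,\ y_b=z\text{ for all }b\text{ in some quorum}\},$$
$$\omega_A(\delta,r)=\sup\{d(A(y),A(y')):\ y,y'\in\mathcal Y_r,\ d_\infty(y,y')\le\delta\}.$$
The rule is *resistant* if $\beta_A(r)=0$ for all $r$.

Resistance is a weak form of robustness, since it constrains the output only when a quorum agrees exactly. It is implied by the property on which MoM bounds rest: a quorum within $\epsilon$ of a point forces the output within $C\epsilon$ of that point.

Write $\mathcal W_p(\mathbb R^m)$ for the probability measures on $\mathbb R^m$ with finite $p$-th moment, equipped with the Wasserstein distance $W_p$. The first two examples below are the aggregates of Hong, Xu and Wood (2026), with any choice of minimizer. In them, $z$ is a value shared by a quorum of $y\in\mathcal Y_r$.

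**Model 2.1 (Fréchet median).** The cost $\sum_b\kappa_bd(\nu,y_b)$ exceeds its value at $z$ by at least $(1-2\alpha)d(\nu,z)$. The Fréchet median is therefore resistant.

**Model 2.2 (Fréchet mean).** Let $\nu$ minimize $\sum_b\kappa_bd^2(\nu,y_b)$ and put $t=d(\nu,z)$. The triangle inequality gives $t^2\le2t\sum_b\kappa_bd(z,y_b)$. Hence $\beta_A(r)\le4\alpha r$.

**Model 2.3 (Mixture).** On $\mathcal W_p(\mathbb R^m)$ let $A(y)=\sum_b\kappa_by_b$. Joint convexity of $W_p^p$ gives $\beta_A(r)\le2\alpha^{1/p}r$ and $\omega_A(\delta,r)\le\delta$.

**Theorem 1.** *Let $1<p<\infty$, $m\ge3$ and $\max_b\kappa_b\le\alpha$. For every aggregation rule $A$ on $\mathcal W_p(\mathbb R^m)$ and all $0<\delta\le r$,*
$$\beta_A(r)^p+\frac r\delta\,\omega_A(\delta,r)^p\ \ge\ \alpha\Big(\frac r{48}\Big)^p.\tag{1}$$
*The same holds when the inputs are restricted to measures on a cube of side at least $Cr$, where $C$ depends only on $p$, $\kappa$, $\alpha$ and $\delta/r$.*

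The condition on the weights says that any single block may be corrupted. No symmetry, equivariance or continuity of $A$ is assumed.

By (1), every rule satisfies
$$\beta_A(r)\ge\frac{\alpha^{1/p}r}{96}\qquad\text{or}\qquad\omega_A(\delta,r)\ge\frac{(\alpha\delta r^{p-1})^{1/p}}{96}.$$
The second alternative holds for every resistant rule. For small $\alpha$ it also holds for every rule whose bias is of order $\alpha r$, like that of the Fréchet mean. Thus no regularization makes Model 2.1 or 2.2 Lipschitz without raising its bias to the order of the mixture.

**Remark 1.** Atoms are not the cause of (1). Suppose that $A$ is defined only on smooth positive densities on $\mathbb R^m$, and precede it by convolution with a Gaussian of small variance. Convolution is $1$-Lipschitz for $W_p$ and moves all measures by a uniformly small amount. The modulus therefore does not increase, and the bias increases by an arbitrarily small amount. Hence (1) holds for $A$.

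The idea of the proof is as follows. Each input is built from a fixed network of wires carrying closely spaced atoms, together with one extra atom. Pushing mass along a wire is almost free, but the wires have gaps. Sending mass $h$ across an empty gap of unit width costs $h^{1/p}$, so a more regular rule must keep mass inside the gaps it uses. Which gaps are useful depends on the position of a block. A hypercontractive inequality shows that a stable rule cannot keep its mass in the right ones. Consequently no small group of blocks has much influence on the output. This is impossible, because moving all the groups in turn must move the output.

### 2.1. Comparison with related work on Wasserstein barycenters and medians

Carlier, Delalande and Mérigot (2024) prove $1/6$-Hölder stability of the $W_2$ barycenter under regularity assumptions on the marginals, and show by examples that such assumptions are needed. Breakdown points are known for Wasserstein medians (Carlier, Chenchene and Eichinger, 2024) and for Huber–Wasserstein barycenters (Cardoso-Perelló and González-Sanz, 2026). Bonnet-Weill, Tacchi-Bénard and Zaupa (2026) regularize medians toward an anchor and bound the effect of replacing inputs of small total weight. Those bounds concern particular rules. To our knowledge, Theorem 1 is the first obstruction to Lipschitz stability that applies to all resistant rules on a Wasserstein space.

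With three equal weights and $\alpha=1/3$, a resistant rule is a *mixer* in the terminology of metric geometry; see Kovalev (2022). Theorem 1 shows that $\mathcal W_p(\mathbb R^3)$ has no Lipschitz mixer.

The network of wires and gaps is adapted from Andoni, Naor and Neiman (2018), who use it to embed snowflakes of finite metric spaces into $\mathcal W_p(\mathbb R^3)$. An embedding alone is not enough here, because a rule may output any measure. Lemma 1 below supplies the required control of all measures near the network. Lemma 2 is similar in spirit to the result of Kalton (2004) that a quotient map of $\ell_1$ onto $\ell_2$ has no section that is uniformly continuous on the unit ball, although that result is not used.

## 3. Optimal stability for robust Fréchet aggregation

### 3.1. Softly trimmed aggregation

The upper bound is elementary and needs only an averaging operation.

**(A)** There are $s\ge1$ and a map $\mathsf m:\Omega^B\times\mathcal K\to\Omega$ such that

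(i) $\mathsf m((z,\dots,z),w)=z$;

(ii) $d(\mathsf m(y,w),\mathsf m(y',w))\le\max\{d(y_b,y_b'):w_b>0\}$;

(iii) $d(\mathsf m(y,w),\mathsf m(y,w'))\le\{\sum_b(w_b-w_b')_+\}^{1/s}\max\{d(y_a,y_b):w_a>0,\ w'_b>0\}$.

**Proposition 1.** *Condition (A) holds with $s=p$ for the mixture on $\mathcal W_p(\mathbb R^m)$, for all $p\ge1$ and $m\ge1$. It holds with $s=1$ for the linear average on a convex subset of a normed space, and for the Fréchet mean on a Hadamard space.*

With $Q$ ranging over quorums, define
$$\rho_b=\min_Q\max_{a\in Q}d(y_a,y_b),\qquad\rho=\min_b\rho_b.$$
These are weighted versions of the radii used by Nemirovski and Yudin (1983) and Hsu and Sabato (2016) to select one block. We use them for gradual downweighting, as in the friendly-core filters of Tsfadia et al. (2022). If $\rho=0$, let $T(y)$ be the value shared by a quorum. Otherwise put
$$\phi_b=\min\{1,(3-\rho_b/\rho)_+\},\qquad w_b=\frac{\kappa_b\phi_b}{\sum_a\kappa_a\phi_a},\qquad T(y)=\mathsf m(y,w).$$
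The weights $w_b$ are computed by sorting the pairwise distances.

**Theorem 2.** *Assume Condition (A), and suppose that $d(y_b,z)\le r$ for all $b$ in a quorum. Then $d(T(y),z)\le7r$. Moreover, whenever $d_\infty(y,y')\le\delta$,*
$$d(T(y),T(y'))\le21\delta+224(\alpha\delta r^{s-1})^{1/s}.$$

In particular $T$ is resistant. It is Lipschitz on $\mathcal W_1(\mathbb R^m)$, and on $\mathcal W_p(\mathbb R)$ if quantile functions are averaged. In the setting of Theorem 1 it is optimal.

**Corollary 1.** *Under the assumptions of Theorem 1, for all $0<\delta\le r$,*
$$\frac1{49}\ \le\ \frac{\inf_A\omega_A(\delta,r)}{\delta+(\alpha\delta r^{p-1})^{1/p}}\ \le\ 224,$$
*where the infimum is over resistant rules on $\mathcal W_p(\mathbb R^m)$. The softly trimmed mixture satisfies the upper bound for all $\delta$ and $r$ simultaneously.*

For example, take $p=2$ and $B\ge3$ equally weighted blocks. Tolerating a single corrupted block raises the optimal modulus from $\delta$ to order $\delta+\sqrt{\delta r/B}$.

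### 3.2. MoM Fréchet regression

Given block-wise estimators $\widehat f_1,\dots,\widehat f_B$ of a regression function $f$, set $\widehat f(x)=T(\widehat f_1(x),\dots,\widehat f_B(x))$. This estimator has the usual MoM guarantee. Suppose that the corrupted blocks have weight $\alpha_0$ and that the others are independent. Suppose also that each uncorrupted block has uniform error above $\epsilon$ with probability at most $\pi_0<\alpha-\alpha_0$. Theorem 2 and Hoeffding's inequality then give
$$\mathbb P\Big\{\sup_xd(\widehat f(x),f(x))>7\epsilon\Big\}\le\exp\Big\{-2(\alpha-\alpha_0-\pi_0)^2\Big/\sum_b\kappa_b^2\Big\}.$$

Theorem 2 also transfers regularity. In $\mathcal W_p(\mathbb R^m)$, Lipschitz block curves on a compact covariate space have a $1/p$-Hölder aggregate. No resistant rule always preserves the Lipschitz property, or even finite length.

**Corollary 2.** *Under the assumptions of Theorem 1, let $A$ be a resistant rule on the probability measures on $[0,1]^m$. There are Lipschitz curves $f_1,\dots,f_B$ from $[0,1]$ into these measures such that $x\mapsto A(f_1(x),\dots,f_B(x))$ has infinite $W_p$-length.*

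## 4. Stability in the aggregation weights

In distributed regression with heterogeneous blocks the weights determine the target, so dependence on them matters as well. Two blocks suffice to exhibit the obstruction. An *interpolation rule* on $\mathcal W_p(\mathbb R^m)$ is a map $J(\mu,\nu,t)$, $t\in[0,1]$, with $J(\mu,\nu,0)=\mu$ and $J(\mu,\nu,1)=\nu$. Put
$$\theta_J(h)=\sup\{W_p(J(\mu,\nu,t),J(\mu,\nu,t')):|t-t'|\le h\},$$
$$\omega_J(\delta)=\sup\{W_p(J(\mu,\nu,t),J(\mu',\nu',t)):W_p(\mu,\mu')\le\delta,\ W_p(\nu,\nu')\le\delta\}.$$
Both suprema are restricted to pairs with $W_p(\mu,\nu)\le1$ and $W_p(\mu',\nu')\le1$.

Geodesic interpolation, which gives a weighted Fréchet mean, is Lipschitz in $t$ but discontinuous in the endpoints. The mixture is Lipschitz in the endpoints but only $1/p$-Hölder in $t$. Their advantages cannot be combined.

**Theorem 3.** *Let $1<p<\infty$ and $m\ge3$. For every interpolation rule and all $h,\delta\in(0,1]$,*
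$$\theta_J(h)\{\theta_J(h)+\omega_J(\delta)\}^{p-1}\ge\frac h{8\cdot3^p}.\tag{2}$$

If $\omega_J(\delta)\to0$ as $\delta\to0$, however slowly, then (2) gives $\theta_J(h)\ge h^{1/p}/24$. If instead $\theta_J(h)\le Lh$ for all $h$, then $\omega_J(\delta)^{p-1}\ge1/(8\cdot3^pL)$ for every $\delta>0$.

In particular, $\mathcal W_p(\mathbb R^m)$ is not a Lipschitz retract of a convex subset of a normed space. Retracting line segments would give a rule that is Lipschitz in both senses.

The trade-off between the two moduli is attained up to constants.

**Proposition 2.** *For each integer $n\ge1$ there is an interpolation rule with $\theta_J(h)\le n^{1-1/p}h$ and $\omega_J(\delta)\le\delta+2n^{-1/p}$ for all $h,\delta\in(0,1]$. For $h\le1/n$ and $\delta\le n^{-1/p}$, the left side of (2) is then at most $4^{p-1}h$.*

## 5. Conclusion

For distributions in three or more dimensions and $p>1$, robust pointwise aggregation necessarily loses regularity, and the loss has order $(\alpha\delta r^{p-1})^{1/p}$. The same mechanism limits joint regularity in the block estimates and the weights.

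The results have three limitations. First, the wires must pass over one another, so the lower bounds do not cover distributions on the plane. Second, the bounds are worst-case. On a fixed cube they require $r$ to be small in terms of $\delta/r$, and they do not determine the modulus as $\delta\to0$ with both the cube and $r$ fixed. Third, they concern rules that act on the block estimates at one covariate value. Procedures that use entire block curves are not constrained by them.

# Supplementary Material

## S1. Notations

| Notation | Description |
|---|---|
| $C_p$ | the constant $2\cdot3^p$ |
| $[u]$ | unit point mass at $u\in\mathbb R^m$ |
| $\lvert u\rvert$, $\lvert c\rvert_p$ | Euclidean norm and ordinary $\ell_p$ norm |
| $\lVert z\rVert_q$ | normalized norm $(D^{-1}\sum_i\lvert z_i\rvert^q)^{1/q}$ on $\mathbb R^D$ |
| $\langle\sigma,z\rangle_I$ | $D^{-1}\sum_{i\in I}\sigma_iz_i$, with $I$ omitted when $I=\{1,\dots,D\}$ |
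| $\lambda_I$ | $(\lvert I\rvert/D)^{1-1/q}$ |

For signs $\sigma_i=\pm1$, Hölder's inequality gives $|\langle\sigma,z\rangle_I|\le\lambda_I\|z\|_q$. For $q\ge2$ we also have $\|z\|_2\le\|z\|_q$.

## S2. Proof of results in Section 2

Throughout this section $1<p<\infty$ and $m\ge3$. In the first lemma, $H$ reads a position from a measure and $c_e$ records how much of the measure lies inside gap $e$.

**Lemma 1.** *Let $Z$ be a finite subset of a finite-dimensional normed space $E$, and let $R,\varepsilon>0$. There are finitely supported measures $\mu_z\in\mathcal W_p(\mathbb R^m)$ for $z\in Z$, finitely many unit vectors $\zeta_e\in E$, and maps $H:\mathcal W_p(\mathbb R^m)\to E$ and $c_e:\mathcal W_p(\mathbb R^m)\to[0,\infty)$ such that*
$$W_p^p(\mu_z,\mu_{z'})\le\|z-z'\|,\qquad H(\mu_z)=z,\qquad c_e(\mu_z)=0.\tag{S1}$$
*Moreover, let $\mathcal U=\{\xi:\min_zW_p(\xi,\mu_z)\le R\}$, let $\xi,\xi'\in\mathcal U$, and put $W=W_p(\xi,\xi')$. Then $c=(c_e)$ satisfies*
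$$|c(\xi)-c(\xi')|_p\le W+\varepsilon,\tag{S2}$$
*and every linear functional $\ell$ on $E$ of norm at most one satisfies*
$$|\ell(H(\xi)-H(\xi'))|\le C_pW\Big\{W+\Big(\sum_e|\ell(\zeta_e)|^{\frac p{p-1}}c_e(\xi)^p\Big)^{1/p}\Big\}^{p-1}+\varepsilon.\tag{S3}$$

Taking $\xi=\mu_z$ in (S3) and maximizing over $\ell$ gives
$$\|H(\xi')-z\|\le C_pW_p^p(\xi',\mu_z)+\varepsilon\qquad(\xi'\in\mathcal U,\ z\in Z).\tag{S4}$$

*Proof.* We may work with measures of any common total mass $n_0$, defining $W_p$ by the usual formula. Dividing such measures by $n_0$ and dilating space by $n_0^{1/p}$ is an isometry onto $\mathcal W_p(\mathbb R^m)$.

**Step I: the network.** Write $Z=\{z_1,\dots,z_n\}$ and $a_{ij}=(\|z_i-z_j\|/2)^{1/p}$. Let $M>\max a_{ij}$; its value is fixed in Step III in terms of $Z,R,\varepsilon,p$ only. In the first three coordinates of $\mathbb R^m$, define upper rails, lower rails and posts by
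$$\Gamma_i^+=\{(Mi,t,M):M\le t\le nM\},\qquad\Gamma_j^-=\{(t,Mj,-M):M\le t\le nM\},$$
$$\Gamma_{ij}=\{(Mi,Mj,t):a_{ij}/2\le|t|\le M\},\qquad1\le i,j\le n.$$
The post $\Gamma_{ij}$ joins $\Gamma_i^+$ to $\Gamma_j^-$, apart from a gap of width $a_{ij}$. Let $\Gamma$ be the union of all rails and posts.

Choose a finite set $S\subset\Gamma$ that contains the endpoints of all these segments and has spacing at most $\iota$ along each of them. Put
$$\Lambda=\sum_{u\in S}[u],\qquad o_i=(Mi,Mi,M),\qquad\mu_{z_i}=\Lambda+[o_i].$$
For $i\ne j$, travel from $o_i$ along $\Gamma_i^+$, down $\Gamma_{ij}$, along $\Gamma_j^-$ and up $\Gamma_{jj}$ to $o_j$. This route has length at most $(2n+4)M$ and crosses one gap. Moving unit mass from each point of $S$ on the route to the next one transforms $\mu_{z_i}$ into $\mu_{z_j}$. The cost is at most $a_{ij}^p+(2n+4)M\iota^{p-1}$. Since $p>1$, we can choose $\iota$, after $M$, so that this is at most $\|z_i-z_j\|$ for all $i\neq j$.

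**Step II: the maps.** Assign $u\in\mathbb R^m$ to the cell $(i,j)$, where $i$ and $j$ are the indices nearest to $u_1/M$ and $u_2/M$, with ties resolved downward. On a cell $(i,i)$ set $\Phi=z_i$. On a cell $e=(i,j)$ with $i\ne j$ set
$$\Phi(u)=z_j+\chi_e(u_3)(z_i-z_j),\qquad\chi_e(t)=\min\{1,(1/2+3t/a_e)_+\}.$$
For such $e$, let $\psi_e(u)=(a_e/2-|u_3|)_+$ on the cell $e$, and let $\psi_e=0$ elsewhere. Define
$$H(\xi)=\int\Phi\,d\xi-\int\Phi\,d\Lambda,\qquad c_e(\xi)=\|\psi_e\|_{L^p(\xi)},\qquad\zeta_e=\frac{z_i-z_j}{\|z_i-z_j\|}.$$
We have $\Phi(o_i)=z_i$, and every $\psi_e$ vanishes on $\Gamma$. This proves (S1).

**Step III: discarding distant pairs.** Let $\pi$ be an optimal coupling of $\xi$ and $\xi'$. Call $(u,v)$ *good* if $\operatorname{dist}(u,\Gamma)\le M/8$ and $|u-v|\le M/8$. Since $\int\operatorname{dist}(u,\Gamma)^pd\xi\le R^p$, the other pairs have $\pi$-mass at most $(8/M)^p(R^p+W^p)$. Here $W\le2R+(\operatorname{diam}Z)^{1/p}$.

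Both $\|\Phi(u)-\Phi(v)\|$ and $\sum_e|\psi_e(u)-\psi_e(v)|^p$ are bounded by $\operatorname{diam}Z$. Fix $M$ so large that their integrals over the pairs that are not good are at most $\min(\varepsilon,\varepsilon^p)$.

**Step IV: good pairs.** Both points of a good pair are within $M/4$ of one point of $\Gamma$. If that point is on a rail or on a post $\Gamma_{ii}$, then $\Phi(u)=\Phi(v)$ and all $\psi_e$ vanish at both points. Otherwise $u$ and $v$ lie in the same cell $e=(i,j)$ with $i\ne j$. In either case
$$\sum_e|\psi_e(u)-\psi_e(v)|^p\le|u-v|^p.$$
Since $|c_e(\xi)-c_e(\xi')|\le\|\psi_e(u)-\psi_e(v)\|_{L^p(\pi)}$, this proves (S2).

Now suppose that $\Phi(u)\ne\Phi(v)$ for a good pair, and let $e$ be its cell. The interval between $u_3$ and $v_3$ meets $[-a_e/6,a_e/6]$, so $a_e\le3\{\psi_e(u)+|u-v|\}$. The function $\chi_e$ is $3/a_e$-Lipschitz, and $\|z_i-z_j\|=2a_e^p$. Using $|\ell(\zeta_e)|\le1$, we obtain
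$$|\ell(\Phi(u)-\Phi(v))|\le6|\ell(\zeta_e)|a_e^{p-1}|u-v|\le C_p|u-v|\{|u-v|+\Psi(u)\}^{p-1},$$
where $\Psi=\sum_e|\ell(\zeta_e)|^{1/(p-1)}\psi_e$. By the inequalities of Hölder and Minkowski, the $\pi$-integral of the right side is at most $C_pW(W+\|\Psi\|_{L^p(\xi)})^{p-1}$. The $\psi_e$ live on disjoint cells, so (S3) follows. ∎

The next lemma bounds how far a stable family of paths can travel in a direction specified by its own index.

**Lemma 2.** *Fix $2\le q<\infty$, an integer $k\ge1$, $R,\varepsilon>0$ and $\eta\in(0,1]$. There is $D$ such that, for every finite $Z\subset(\mathbb R^D,\|\cdot\|_q)$, the objects of Lemma 1 can be chosen with the following additional property.*

*Let $I\subset\{1,\dots,D\}$ and $\theta,\omega\in[0,R]$. Let $\xi_0,\dots,\xi_k:\{-1,1\}^I\to\mathcal U$ satisfy*

*(a) $W_p(\xi_j(\sigma),\xi_{j+1}(\sigma))\le\theta$ for all $\sigma$ and $j<k$;*

*(b) $W_p(\xi_j(\sigma),\xi_j(\sigma'))\le\omega$ for all $j$, whenever $\sigma$ and $\sigma'$ differ in at most $\eta D$ coordinates.*

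*Then, for uniformly distributed $\sigma$,*
$$\mathbb E\big|\langle\sigma,H(\xi_k(\sigma))-H(\xi_0(\sigma))\rangle_I\big|\le C_p\lambda_Ik\theta(\theta+\omega)^{p-1}+\varepsilon.$$

*Proof.* Apply Lemma 1 with tolerance $\min(\varepsilon,1/D)$. Below, $o(1)$ tends to zero as $D\to\infty$, uniformly in $Z$, $I$, $\theta$, $\omega$ and the maps $\xi_j$.

**Step I: a fixed gap is rarely useful.** The functional
$$\ell_\sigma=\frac{\langle\sigma,\cdot\rangle_I}{\lambda_I+D^{-1/4}}$$
has norm at most one. Independence of the signs and $\|\zeta_e\|_2\le1$ give $\mathbb E\,\ell_\sigma(\zeta_e)^2\le D^{-1/2}$. The functions $\gamma_e(\sigma)=|\ell_\sigma(\zeta_e)|^{1/(p-1)}$ take values in $[0,1]$. It follows that
$$\max_e\|\gamma_e\|_{L^{\tilde p}}=o(1)\qquad\text{for each fixed }\tilde p<\infty.\tag{S5}$$

**Step II: little mass lies in useful gaps.** Obtain $\sigma'$ from $\sigma$ by flipping each sign independently with probability $\eta/4$. Put $\mathsf Pf(\sigma)=\mathbb E\{f(\sigma')\mid\sigma\}$. The hypercontractive inequality (Bonami, 1970; O'Donnell, 2014, Chapters 9–10) states that, for every real function $f$ on a discrete cube of any dimension,
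$$\|\mathsf Pf\|_{L^{\bar p}}\le\|f\|_{L^p},\qquad\bar p=1+\frac{p-1}{(1-\eta/2)^2}>p.$$
Define $\tilde p$ by $1/p=1/\bar p+1/\tilde p$. Write $f=(f-\mathsf Pf)+\mathsf Pf$, and apply Jensen's inequality to the first term and Hölder's inequality to the second. This gives
$$\|\gamma_ef\|_{L^p}\le\|f(\sigma)-f(\sigma')\|_{L^p}+\|\gamma_e\|_{L^{\tilde p}}\|f\|_{L^p}.$$

Take $f=c_e\circ\xi_j$ and then the $\ell_p$ norm over $e$. By (S1) and (S2), $|c|_p\le R+1$ on $\mathcal U$. Hence, by (S5), the variable $V_j=\{\sum_e\gamma_e^pc_e(\xi_j)^p\}^{1/p}$ satisfies
$$\|V_j\|_{L^p}\le\big\{\mathbb E|c(\xi_j(\sigma))-c(\xi_j(\sigma'))|_p^p\big\}^{1/p}+o(1).$$
By Chebyshev's inequality, more than $\eta D$ signs are flipped with probability at most $1/(\eta D)$. On that event the difference inside the expectation has norm at most $2R+2$. Otherwise (b) and (S2) bound it by $\omega+1/D$. Thus $\|V_j\|_{L^p}\le\omega+o(1)$.

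**Step III: summing the steps.** By (a) and (S3), followed by the inequalities of Jensen and Minkowski,
$$\mathbb E|\ell_\sigma(H(\xi_{j+1})-H(\xi_j))|\le C_p\theta\,\mathbb E(\theta+V_j)^{p-1}+o(1)\le C_p\theta(\theta+\omega)^{p-1}+o(1).$$
Sum over $j<k$, multiply by $\lambda_I+D^{-1/4}$, and take $D$ large. ∎

*Proof of Theorem 1.* By dilation we may take $r=1$. Write $\beta=\beta_A(1)$ and $\omega=\omega_A(\delta,1)$. Since $48^p\ge8\cdot6^p$, it suffices to derive a contradiction from
$$\beta^p+\omega^p/\delta\le\alpha/(8\cdot6^p).\tag{S6}$$
Under (S6), both $\beta$ and $\omega$ are at most one.

**Step I: groups and parameters.** Start with single blocks, and merge two groups whenever their combined weight is at most $\alpha$. This ends with $G\ge3$ groups, labelled $0,\dots,G-1$, each of weight at most $\alpha$. Any two of them have combined weight above $\alpha$. Summing over cyclically consecutive pairs gives $G\alpha<2$, that is, $\alpha/4<1/(2G)$.

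Put $k=\lceil1/\delta\rceil\le2/\delta$, $R=k+1$ and $C'=C_pR^p+2$. Choose $q\ge2$, $\varepsilon\in(0,1)$ and a positive integer $N$ such that
$$G^{1/q}\frac\alpha4+2G\varepsilon<\frac1{2G}-\frac{C'}{\sqrt N}.\tag{S7}$$
Apply Lemma 2 with $\eta=\delta^{pq}$ and $Z=\{0,\dots,N\}^D$. For each ordered pair of the measures $\mu_z$, fix a constant-speed geodesic joining them by displacement interpolation.

**Step II: configurations.** For $t\in Z$ and a group $g$, define $z^g(t)\in Z$ by
$$z^g(t)_i=\lfloor(t_i+g)/G\rfloor.$$
In each coordinate these vectors differ by at most one from each other and from $t/G$. Let $\xi(t)$ be the output of $A$ when every block in group $g$ holds $\mu_{z^g(t)}$, for all $g$.

For each group $b$ fix another group $a=a(b)$. For $0\le j\le k$ define a configuration $y^{b,j}(t)$ as follows. Group $b$ holds $\mu_{z^b(t)}$. Each group $g\ne b$ holds the point at time $j/k$ on the geodesic from $\mu_{z^a(t)}$ to $\mu_{z^g(t)}$.

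By (S1), all entries lie within distance one of $\mu_{z^a(t)}$, and consecutive configurations are within $1/k\le\delta$ of each other. At $j=0$ a quorum holds $\mu_{z^a(t)}$. The outputs $\xi_j^b(t)=A(y^{b,j}(t))$ therefore satisfy
$$W_p(\xi_0^b(t),\mu_{z^a(t)})\le\beta,\qquad W_p(\xi^b_j(t),\xi^b_{j+1}(t))\le\omega,\qquad\xi_k^b(t)=\xi(t).$$
They all lie within $R$ of $\mu_{z^a(t)}$, and so belong to $\mathcal U$. By (S4),
$$\|H(\xi(t))-t/G\|_2\le C'.\tag{S8}$$

**Step III: the output follows the inputs.** Let $\tau$ be uniform on $\{0,\dots,N-1\}^D$, let $\sigma$ be independent and uniform on $\{-1,1\}^D$, and put $t_i=\tau_i+(1+\sigma_i)/2$. Then $\mathbb E\sigma_it_i=1/2$. Also,
$$\mathbb E(\sigma_i\mid t)=\mathbb 1\{t_i=N\}-\mathbb 1\{t_i=0\},$$
which has second moment $1/N$. Condition on $t$, and use (S8) and the Cauchy–Schwarz inequality, to obtain
$$\mathbb E\langle\sigma,H(\xi(t))\rangle=\frac1{2G}+\mathbb E\big\langle\mathbb E(\sigma\mid t),H(\xi(t))-t/G\big\rangle\ge\frac1{2G}-\frac{C'}{\sqrt N}.\tag{S9}$$

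**Step IV: no group has enough influence.** The sets
$$I_b=\{i:\tau_i+1+b\equiv0\pmod G\},\qquad b=0,\dots,G-1,$$
partition $\{1,\dots,D\}$. Fix $b$, and condition on $\tau$ and on the signs outside $I_b$.

For $g\ne b$, the vector $z^g(t)$ does not depend on the remaining signs. Those signs therefore affect $y^{b,j}(t)$ only through group $b$. Changing at most $\eta D$ of them moves $z^b(t)$ by at most $\eta^{1/q}=\delta^p$ in $\|\cdot\|_q$. By (S1), it moves the configuration by at most $\delta$. Lemma 2 thus applies to the maps $\xi_j^b$, with $I=I_b$ and $\theta=\omega$.

Decompose
$$H(\xi(t))=z^a(t)+\{H(\xi_0^b(t))-z^a(t)\}+\{H(\xi_k^b(t))-H(\xi_0^b(t))\},$$
and apply $\langle\sigma,\cdot\rangle_{I_b}$. The first term has conditional mean zero. The second is bounded by (S4), and the third by Lemma 2. Hence the conditional mean of $\langle\sigma,H(\xi(t))\rangle_{I_b}$ is at most
$$\lambda_{I_b}(C_p\beta^p+6^pk\omega^p)+2\varepsilon\le2\cdot6^p\lambda_{I_b}(\beta^p+\omega^p/\delta)+2\varepsilon\le\lambda_{I_b}\frac\alpha4+2\varepsilon,$$
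where the last step uses (S6). Concavity gives $\sum_b\lambda_{I_b}\le G^{1/q}$. Therefore
$$\mathbb E\langle\sigma,H(\xi(t))\rangle\le G^{1/q}\alpha/4+2G\varepsilon,$$
which contradicts (S7) and (S9).

Finally, the argument evaluates $A$ only at the finitely many configurations $y^{b,j}(t)$. These were chosen in terms of $p,\kappa,\alpha,\delta$, independently of $A$, and all their entries have bounded support. Dilation by $r$ and a translation place them in any cube of side at least $Cr$. This proves the last assertion. ∎

## S3. Proof of results in Section 3

*Proof of Proposition 1.* In each case, every coupling $(\pi_{ab})$ of $w$ and $w'$ satisfies
$$d(\mathsf m(y,w),\mathsf m(y',w'))^s\le\sum_{a,b}\pi_{ab}\,d(y_a,y_b')^s.$$
For mixtures this follows by mixing optimal couplings, and in normed spaces it is the triangle inequality. In Hadamard spaces it is the contraction of the barycenter map with respect to $W_1$ (Sturm, 2003, Theorem 6.3).

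The diagonal coupling gives (ii). A coupling with diagonal entries $\min(w_b,w_b')$ gives (iii). Part (i) is immediate. ∎

*Proof of Theorem 2.* Let $b^*$ minimize $\rho_b$, and let $Q^*$ be a quorum within $\rho$ of $y_{b^*}$. Every $b\in Q^*$ has $\rho_b\le2\rho$. If $\rho>0$, it follows that $\phi_b=1$ on $Q^*$, so $U=\sum_b\kappa_b\phi_b\ge1/2$.

**Step I: accuracy.** The hypothesis gives $\rho\le2r$. If $\rho=0$, then $d(T(y),z)\le r$ because quorums intersect. Otherwise each $b$ with $w_b>0$ has $\rho_b<3\rho$. Intersecting quorums gives $d(y_b,z)\le\rho_b+r\le7r$. Parts (i) and (ii) of Condition (A) yield $d(T(y),z)\le7r$.

**Step II: stability.** Use primes for quantities computed from $y'$. Then $|\rho_b-\rho_b'|\le2\delta$, $|\rho-\rho'|\le2\delta$ and $\min(\rho,\rho')\le2r$. We use $r$ only through the last bound, so by symmetry we may assume $\rho\le\rho'$.

If $\rho\le\delta$, apply Step I to both configurations with center $y_{b^*}$. The outputs are within $7\rho+7(\rho+\delta)\le21\delta$ of each other.

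Suppose now that $\rho>\delta$. If both $\rho_b/\rho$ and $\rho_b'/\rho'$ exceed $3$, then $\phi_b=\phi_b'=0$. Otherwise the two ratios differ by at most $(2\delta+3\cdot2\delta)/\rho$. Thus $|\phi_b-\phi_b'|\le8\delta/\rho$ for all $b$.

If $U\ge U'$, then $w_b-w_b'\le\kappa_b(\phi_b-\phi_b')/U$. The right side is nonpositive on the quorum where $\phi_b'=1$. Hence
$$\sum_b(w_b-w_b')_+\le16\alpha\delta/\rho.$$
If $U<U'$, the same bound follows by exchanging $w$ and $w'$, which does not change this sum.

If $w_a>0$ and $w_b'>0$, then $\rho_a<3\rho$ and $\rho_b<3\rho'+2\delta\le11\rho$. Intersecting quorums gives $d(y_a,y_b)\le14\rho$. Parts (ii) and (iii) of Condition (A) now give
$$d(T(y),T(y'))\le\delta+14\rho(16\alpha\delta/\rho)^{1/s}\le\delta+224(\alpha\delta r^{s-1})^{1/s}.\qquad∎$$

*Proof of Corollary 1.* A resistant rule has $\omega_A(\delta,r)\ge\delta$, as two unanimous configurations at distance $\delta$ show. Theorem 1 gives $48\,\omega_A(\delta,r)\ge(\alpha\delta r^{p-1})^{1/p}$. Adding these inequalities proves the lower bound. The upper bound follows from Proposition 1 and Theorem 2. ∎

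*Proof of Corollary 2.* For $n\ge1$ choose $\eta_n\in(0,1]$ with $(\alpha\eta_n)^{1/p}/48>2^n\eta_n$. Then choose $r_n\le2^{-n}$ so small that Theorem 1 applies on $[0,2^{-n}]^m$ with $\delta_n=\eta_nr_n$. This gives configurations $y^n,\widetilde y^n$ supported in that cube with
$$d_\infty(y^n,\widetilde y^n)\le\delta_n,\qquad W_p(A(y^n),A(\widetilde y^n))>2^n\delta_n.$$
Moving each block along geodesics, make $\lceil2^{-n}/\delta_n\rceil$ round trips between $y^n$ and $\widetilde y^n$, and then go to $y^{n+1}$. This stage has $d_\infty$-length at most $(4+\sqrt m)2^{-n}$, while its image under $A$ has length at least $2$.

The concatenation of all stages has finite length and converges to $([0],\dots,[0])$. Parametrizing it on $[0,1]$ at constant speed gives the required curves. ∎

## S4. Proof of results in Section 4

*Proof of Theorem 3.* Write $\theta=\theta_J(h)$. If $\theta>1$, then (2) is immediate, so assume $\theta\le1$. Put $k=\lceil1/h\rceil\le2/h$ and $R=2k$. For any $\varepsilon>0$, apply Lemma 2 with $q=2$, $\eta=\delta^{2p}$, $Z=\{0,1\}^D$ and $I=\{1,\dots,D\}$. Define
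$$z(\sigma)_i=(1+\sigma_i)/2,\qquad\xi_j(\sigma)=J(\mu_0,\mu_{z(\sigma)},j/k).$$

By (S1), $W_p(\mu_0,\mu_{z(\sigma)})\le1$. Thus (a) holds, and every $\xi_j(\sigma)$ is within $k$ of $\mu_0$. Changing at most $\eta D$ signs moves $\mu_{z(\sigma)}$ by at most $\delta$. Hence (b) holds with $\omega=\min\{\omega_J(\delta),R\}$.

Since $H(\xi_k(\sigma))-H(\xi_0(\sigma))=z(\sigma)$, Lemma 2 gives
$$\frac12=\mathbb E\langle\sigma,z(\sigma)\rangle\le\frac{2C_p}h\,\theta\{\theta+\omega_J(\delta)\}^{p-1}+\varepsilon.$$
Letting $\varepsilon\to0$ proves (2). ∎

*Proof of Proposition 2.* Fix a constant-speed geodesic $\gamma_{\mu\nu}$ for each ordered pair. For $t\in[j/n,(j+1)/n]$ with $0\le j<n$, put
$$J(\mu,\nu,t)=\frac{n-j-1}n\,\mu+\frac jn\,\nu+\frac1n\,\gamma_{\mu\nu}(nt-j).$$
The definitions agree at common endpoints. On each interval, a component of mass $1/n$ moves at speed at most $n$. Joint convexity of $W_p^p$ shows that the path has speed at most $n^{1-1/p}$.

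Now let $(\mu',\nu')$ be another admissible pair within $\delta$ of $(\mu,\nu)$. Passing through the nearer endpoints gives $W_p(\gamma_{\mu\nu}(u),\gamma_{\mu'\nu'}(u))\le1+\delta\le2$ for all $u\in[0,1]$. Joint convexity then gives $\omega_J(\delta)^p\le\delta^p+2^p/n$, which implies the stated bound.

Finally, for $h\le1/n$ and $\delta\le n^{-1/p}$, the left side of (2) is at most $n^{1-1/p}h(4n^{-1/p})^{p-1}=4^{p-1}h$. ∎
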